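# Generic Strong Duality for Proper Efficiency in Convex Vector Optimization on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim, and Lee showed that a properly efficient point of a convex multiobjective program need not give a properly efficient point of the Goh–Yang dual problem. We ask whether, on a compact convex set, this failure can survive all small linear perturbations of the objectives and shifts of the constraints. With two objectives it cannot: for almost every perturbation, strong duality holds at all properly efficient points. With three objectives, this remains true for semialgebraic data, but is false for a certain compact convex subset of $R^3$. With four or more objectives, it is false even for a semialgebraic subset of $R^4$. It is true for any number of objectives if the semialgebraic problem is described by convex functions with locally Lipschitz gradients, under a Slater condition. The semialgebraic results extend to all o-minimal structures on the real field.

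**Key Words.** Multiobjective programs, properly efficient points, duality, generic properties, o-minimal structures.

## 1. Introduction

Let $C\subset R^n$ be nonempty, compact, and convex. Let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$, with $p\ge2$ and $m\ge0$, have finite convex components on $R^n$. For a parameter $\omega=(A,b)\in R^{p\times n}\times R^m$, we study the problem

$$
(\mathrm{VP}_\omega)\qquad \min\ f^\omega(x):=f(x)+Ax,\quad\text{s.t.}\quad x\in C,\ \ g^\omega(x):=g(x)-b\le0 .
$$

Its feasible set is denoted by $S_b$. Vector inequalities are componentwise, a dot denotes the inner product, and $z^-$ has the components $\max\{-z_i,0\}$.

A feasible point of a vector maximization problem, with value $y^0$, is properly efficient (Ref. 1) if there is $M>0$ such that

$$
\max_i z_i\le M\max_i z_i^- \tag{1}
$$

whenever $z=y-y^0$ and $y$ is a feasible value. This inequality expresses both efficiency and the bound on tradeoffs. For minimization, one takes $z=y^0-y$.

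Goh and Yang (Ref. 2, Theorem 8.6.2; see also Ref. 3) attach to $(\mathrm{VP}_\omega)$ a dual problem $(\mathrm{VD}_\omega)$, recalled in Section 2. Under a constraint qualification, they assert the following property.

**(SD)** For each properly efficient point $x^0$ of $(\mathrm{VP}_\omega)$, there is $(\tau^0,\lambda^0)$ such that $(x^0,\tau^0,\lambda^0)$ is a properly efficient point of $(\mathrm{VD}_\omega)$.

Sach, Kim, and Lee (Ref. 4) disproved this assertion and its analogues for several other duals. They recovered it when a cone generated by the dual values is closed. All their counterexamples have unbounded feasible sets and use dual points that tend to infinity. This raises the question of whether, on a compact set, (SD) fails only by accident.

Call $\omega$ *bad* if (SD) fails. Call the data $(C,f,g)$ *definable* if they are definable in an o-minimal structure on the real field (Ref. 5); semialgebraic data are the basic example. We prove that the size of the set of bad parameters is as follows.

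| Convex data, $C$ compact | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| arbitrary | measure zero | can have interior | can have interior |
| definable | measure zero | measure zero | can have interior |
| definable and smooth | measure zero | measure zero | measure zero |

Here, smoothness is condition (ii) of Theorem 3.2. The positive results hold for all $n$ and $m$, and they do not follow from the closedness condition of Ref. 4 (Remark 3.1). The negative results use linear objectives, and no other choice of dual problem removes them (Remark 2.1).

When only efficiency is required of the dual solution, strong duality is well understood; see Ref. 6. The use of tilts and shifts to obtain generic statements comes from scalar optimization (Ref. 7). For semialgebraic scalar problems, generic strict complementarity and quadratic growth are proved in Refs. 8–9, and estimate (12) below is in their spirit. Those theorems do not decide (SD), since one vector dual contains a continuum of scalarizations, including exceptional ones. Generic linear perturbations of strongly convex vector problems are used in Ref. 10 to study the topology of the efficient set. We know of no earlier generic result on (SD).

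We shall use the following facts from Ref. 1 and Ref. 11, Theorems 28.1–28.2.

**Theorem 1.1.** Let $x^0\in S_b$.

(i) The point $x^0$ is properly efficient for $(\mathrm{VP}_\omega)$ if and only if it minimizes $\tau\cdot f^\omega$ on $S_b$ for some $\tau>0$.

(ii) Suppose that $g^\omega(\hat x)<0$ for some $\hat x\in C$. If $x^0$ minimizes a finite convex function $\varphi$ on $S_b$, then it minimizes $\varphi+\lambda\cdot g^\omega$ on $C$ for some $\lambda\ge0$ with $\lambda\cdot g^\omega(x^0)=0$.

## 2. Counterexamples

For convex data, the dual problem of Ref. 2 is

$$
\begin{aligned}
(\mathrm{VD}_\omega)\qquad \max\ \ &f^\omega(u),\\
\text{s.t.}\ \ &0\in\sum_i\tau_i\,\partial f_i^\omega(u)+\sum_k\lambda_k\,\partial g_k(u)+N_C(u),\\
&\lambda_k g_k^\omega(u)\ge0,\quad k=1,\dots,m,\\
&u\in C,\quad\tau>0,\quad\lambda\ge0,
\end{aligned}
$$

where $N_C(u)$ is the normal cone. The inclusion says that $u$ minimizes $\tau\cdot f^\omega+\lambda\cdot g^\omega$ on $C$.

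**Lemma 2.1.** A feasible point $(x^0,\tau^0,\lambda^0)$ of $(\mathrm{VD}_\omega)$ fails to be properly efficient if and only if there is a sequence of feasible points $(u,\tau,\lambda)$ along which

$$
z:=f^\omega(u)-f^\omega(x^0)\ne0,\qquad |z^-|/|z|\to0. \tag{2}
$$

**Proof.** Up to the value of the constant, (1) is equivalent to $|z|\le M|z^-|$. □

The first two counterexamples use Lemma 2.1 as follows. Let $m=0$ and $f^\omega(x)=Fx$, where $F$ is square and nonsingular. Let $d^1,\dots,d^p$ be the columns of $F^{-1}$. Call a vector $\nu$ *admissible* if $\nu\cdot d^i>0$ for all $i$, that is, if $\nu=F^T\tau$ with $\tau>0$.

A minimizer on $C$ of an admissible linear form is properly efficient for $(\mathrm{VP}_\omega)$ and gives a feasible point of $(\mathrm{VD}_\omega)$. Hence, $\omega$ is bad if there are such minimizers $x^0,u^1,u^2,\dots$ and numbers $\beta_j>0$ for which

$$
(u^j-x^0)/\beta_j\ \text{ tends to a positive multiple of } d^1. \tag{3}
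$$

**Counterexample 2.1.** *For each $p\ge4$, there are a compact convex semialgebraic set $C\subset R^4$ and a linear map $f$ such that, with $m=0$, all sufficiently small $\omega$ are bad.*

Put $\nu(\theta,\rho)=(\theta^2,-2\theta,-2\rho,1)$ and

$$
\begin{aligned}
C&=\{x\in[-1,1]^4:\ \nu(\theta,\rho)\cdot x+\rho^2\ge0\ \text{ for all }\theta,\rho\in R\}\\
&=\{x\in[-1,1]^4:\ x_1\ge0,\ x_4\ge x_3^2,\ x_1(x_4-x_3^2)\ge x_2^2\}.
\end{aligned}
$$

For small $r\ge0$, $\theta$, and $\rho$, the point

$$
x(r,\theta,\rho)=(r,\ r\theta,\ \rho,\ \rho^2+r\theta^2)
$$

belongs to $C$ and minimizes the form $\nu(\theta,\rho)$ there, with value $-\rho^2$.

First let $p=4$ and

$$
f(x)=(x_1,\ \ x_4+x_2,\ \ x_4+x_3-x_1,\ \ x_4-x_2-x_3+x_1).
$$

At $\omega=0$, we have $d^1=(1,0,1,0)$ and $\nu(0,0)\cdot d^i=1/3$ for $i\ge2$. For small $\omega$, the vector $d^1$ is therefore a positive multiple of $(1,\alpha,\beta,\kappa)$, with $(\alpha,\beta,\kappa)$ near $(0,1,0)$. Set $\rho_0=(\kappa-\alpha^2)/(2\beta)$. For $(\theta,\rho)$ in a fixed neighborhood of the origin, $\nu(\theta,\rho)$ is admissible exactly when

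$$
\nu(\theta,\rho)\cdot(1,\alpha,\beta,\kappa)=(\theta-\alpha)^2-2\beta(\rho-\rho_0)>0 .
$$

Thus $x^0=(0,0,\rho_0,\rho_0^2)$ minimizes an admissible form, namely $\nu(\theta,\rho_0)$ with $\theta\ne\alpha$ close to $\alpha$. So does

$$
u(t)=x(t^3,\ \alpha+t,\ \rho_0+\beta t^3)
$$

for small $t>0$, because $t^2-2\beta^2t^3>0$. Finally,

$$
(u(t)-x^0)/t^3\to(1,\alpha,\beta,2\beta\rho_0+\alpha^2)=(1,\alpha,\beta,\kappa),
$$

which is (3).

For $p>4$, append objectives equal to the sum of the first four. After a small perturbation, they are still positive at $d^1$. A combination of the first four objectives with positive weights is also such a combination of all $p$ objectives, with small weights on the new ones. Hence the same points satisfy (2).

For three objectives, a stable counterexample requires a much less regular set. Let $\Lambda$ be the compact set of affine functions $\ell:R\to R$ with $|\ell'|\le1$ and $|\ell(0)|\le1$. Thus $|\ell|\le2$ on $[-1,1]$. A *marked parabola* is a triple $(q,\sigma,\beta)$, where $\sigma\in R$, $\beta>0$, and $q$ is a quadratic polynomial with $q''=-2/\beta$.

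**Lemma 2.2.** Let $J\subset[-1,1]$ be a compact interval of positive length, and let $0<\varepsilon<1$. There are finitely many marked parabolas $(q_j,\sigma_j,\beta_j)$, distinct points $r_j\in\operatorname{int}J$, and nonempty compact sets $\Lambda_j$ with union $\Lambda$ such that, for all $i,j$ and all $\ell\in\Lambda_j$:

(a) $\sigma_j\in J$, $\ \beta_j<\varepsilon$, and $q_j<-2$ outside $J$;

(b) $q_i(\sigma_j)\le q_j(\sigma_j)$, $\ r_j\ne\sigma_i$, and $q_i(r_j)<\ell(r_j)$;

(c) $0<q_j(\sigma_j)-\ell(\sigma_j)<\varepsilon$, $\ |q_j'(\sigma_j)-\ell'|<\varepsilon$, and $|r_j-\sigma_j|<\varepsilon\beta_j$.

**Proof.** We first find an ordered family of curves such that every $\ell$ crosses one of them at a small angle. Let $\bar s$ be the midpoint of $J$, and let $\kappa=2/|J|$. Write

$$
\kappa(s-\bar s)^2-\ell(s)=\kappa(s-s_\ell)^2+c_\ell .
$$

Then $s_\ell$ lies in the middle half of $J$. For large $N$ and integers $k$, put $\delta=N^{-3/2}$ and

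$$
P_k(s)=\kappa(s-\bar s)^2+\delta\sin Ns+k\delta/2,\qquad
\Lambda^k=\{\ell\in\Lambda:|c_\ell+k\delta/2|\le\delta/4\}.
$$

Finitely many of the compact sets $\Lambda^k$ cover $\Lambda$. Let $W_\ell=[s_\ell-3\pi/N,\ s_\ell+3\pi/N]$. Fix $N$ so large that, for all $k$ and $\ell\in\Lambda^k$, we have $W_\ell\subset\operatorname{int}J$ and

$$
|P_k(s)-\ell(s)-\delta\sin Ns|\le\delta/2,\qquad |P_k'(s)-\ell'|\le\varepsilon/100,\qquad s\in W_\ell. \tag{4}
$$

Then $P_k-\ell$ has at least three zeros in $\operatorname{int}W_\ell$. At each of them, $|\sin Ns|\le1/2$, so that

$$
|P_k'(s)-\ell'|\ge(\sqrt3/2)N^{-1/2}-6\pi\kappa/N .
$$

Taking $N$ large enough, we may assume that these zeros are simple.

We now cover the nonempty sets $\Lambda^k$ in increasing order of $k$. Let $E$ be the finite set of all points $\sigma_j,r_j$ chosen before step $k$. We keep $E$ in *general position*, meaning that no affine function agrees with $P_0$ at three points of $E$. Since $P_0$ is analytic and not affine, this excludes only finitely many positions in $J$ for each new point.

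For every $\ell\in\Lambda^k$, one of the three zeros lies outside $E$. Simple zeros persist under small changes of $\ell$. By compactness, there is $\eta>0$ such that, for every $\ell\in\Lambda^k$, the function $P_k-\ell$ has a zero $s_*$ with

$$
[s_*-\eta,s_*+\eta]\subset W_\ell\setminus E,
$$

and is strictly monotone on this interval.

For $\sigma\in J$, let

$$
q_\sigma(s)=P_k(\sigma)+P_k'(\sigma)(s-\sigma)-(s-\sigma)^2/\beta .
$$

Choose $0<\beta<\min\{\varepsilon,\delta,\eta/4\}$ so small that, for every $\sigma\in J$,

$$
q_\sigma(s)\le P_k(s)-\frac{(s-\sigma)^2}{2\beta}\ \text{ on }R,\qquad q_\sigma(s)<-2\ \text{ if }|s-\sigma|\ge\eta/2. \tag{5}
$$

Take a grid across $J$, with gaps between $\varepsilon\beta/4$ and $\varepsilon\beta/2$, whose union with $E$ is in general position. Call its points alternately $\sigma$-points and $r$-points.

Given $\ell\in\Lambda^k$, choose adjacent grid points $\sigma,r$ within distance $2\varepsilon\beta$ of $s_*$, on the side where $P_k>\ell$. By (4), $0<P_k-\ell\le\varepsilon^2\beta/50$ at both points. Hence

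$$
0<P_k(\sigma)-\ell(\sigma)<\varepsilon,\qquad |P_k'(\sigma)-\ell'|<\varepsilon,\qquad \ell(r)>P_k(r)-\varepsilon^2\beta/32. \tag{6}
$$

These inequalities persist on a compact neighborhood of $\ell$ in $\Lambda$. Select finitely many such neighborhoods covering $\Lambda^k$, and add them to our list together with their $(q_\sigma,\sigma,\beta)$ and $r$.

Properties (a) and (c) follow from (5)–(6), and $r_j\ne\sigma_i$ by construction. The new parabolas are below $-2$ on $E$, so (b) remains true at the old points. Every parabola chosen so far lies on or below $P_k$, which gives (b) at the new $\sigma$-points. At a new $r$-point, the new parabolas are at most $P_k(r)-\varepsilon^2\beta/32$ by (5), and the old ones are at most $P_k(r)-\delta/2$. Thus (6) gives (b) there as well.

After the last step, we move the $r_j$ slightly to make them distinct. This is possible because the conditions on them are strict and the $\Lambda_j$ are compact. □

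**Counterexample 2.2.** *For $p=3$, there are a compact convex set $C\subset R^3$ and a linear map $f$ such that, with $m=0$, all sufficiently small $\omega$ are bad.*

We build a tree of pairs $(J,\Lambda')$, with root $([-1,1],\Lambda)$ at level 1. At a node $(J,\Lambda')$ of level $k$, apply Lemma 2.2 with $\varepsilon=2^{-k}$, and keep only the indices $j$ with $\Lambda_j\cap\Lambda'\ne\emptyset$. Choose pairwise disjoint compact intervals $J_j\subset J$ around the $r_j$, containing none of the $\sigma_i$, so small that

$$
|s-\sigma_j|<2^{-k}\beta_j,\qquad q_i(s)<\ell(s),\qquad\text{for all } i,\ s\in J_j,\ \ell\in\Lambda_j. \tag{7}
$$

The children of the node are the pairs $(J_j,\Lambda_j\cap\Lambda')$.

Any two of the retained parabolas $(q,\sigma,\beta)$ and $(\tilde q,\tilde\sigma,\tilde\beta)$ satisfy

$$
q(\tilde\sigma)\le\tilde q(\tilde\sigma). \tag{8}
$$

If they come from the same node, this is (b). If the node of $\tilde q$ descends from that of $q$, then (7) and (c) give $q(\tilde\sigma)<\ell(\tilde\sigma)<\tilde q(\tilde\sigma)$ for some $\ell$. In all other cases, $\tilde\sigma$ is outside the interval of the node of $q$, and $q(\tilde\sigma)<-2<\tilde q(\tilde\sigma)$.

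Let $Z\subset[-1,1]\times[-2,3]$ be the closure of the set of all points $(\sigma,q(\sigma))$. Put $\nu(s,t)=(-2s,t,1)$ and

$$
C=\{x\in[-2,2]^3:\ x_2\ge0,\ \ \nu(s,t)\cdot x+s^2\ge0\ \text{ for all }(s,t)\in Z\},
$$

$$
f(x)=(x_2,\ x_3+3x_1,\ x_3-3x_1).
$$

At $\omega=0$, we have $d^1=(0,1,0)$, and $\nu\cdot d^i\ge1/6$ on $[-1,1]\times[-2,3]$ for $i=2,3$. For small $\omega$, the vector $d^1$ is therefore a positive multiple of

$$
d_\ell=(\ell'/2,\ 1,\ -\ell(0))
$$

for some $\ell\in\Lambda$. On this rectangle, $\nu(s,t)$ is admissible exactly when $\nu(s,t)\cdot d_\ell=t-\ell(s)>0$.

Follow an infinite branch of the tree whose sets $\Lambda'$ all contain $\ell$. Let $s_0$ be a point common to its intervals, and let $(q_k,\sigma_k,\beta_k)$ be the parabola attached to the child chosen at level $k$. By (c) and (7),

$$
\beta_k\to0,\qquad \frac{\sigma_k-s_0}{\beta_k}\to0,\qquad 0<q_k(\sigma_k)-\ell(\sigma_k)\to0,\qquad q_k'(\sigma_k)\to\ell'. \tag{9}
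$$

In particular, $(s_0,\ell(s_0))\in Z$. Since $x_2\ge0$ on $C$, the point $x^0=(s_0,0,s_0^2)\in C$ minimizes the admissible form $\nu(s_0,\ell(s_0)+1)$. Now set

$$
u^k=(\sigma_k,0,\sigma_k^2)+\beta_k\big(q_k'(\sigma_k)/2,\ \ 1,\ \ \sigma_kq_k'(\sigma_k)-q_k(\sigma_k)\big).
$$

Direct computation gives

$$
\nu(s,t)\cdot u^k+s^2=\beta_k\,(t-q_k(s)).
$$

By (8), this is nonnegative on $Z$, and it vanishes at $(\sigma_k,q_k(\sigma_k))$. So, for large $k$, the point $u^k$ lies in $C$ and minimizes the admissible form $\nu(\sigma_k,q_k(\sigma_k))$. By (9), $(u^k-x^0)/\beta_k\to d_\ell$, which is (3).

**Remark 2.1.** In Counterexamples 2.1–2.2, all the points used are properly efficient for the primal problem. Therefore, no maximization problem ordered by $R^p_+$ can have all the properly efficient primal values among its own properly efficient values. Both examples extend to any $m$ by taking $g_k\equiv-1$.

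The next example shows that the exceptional sets in Section 3 can be nonempty under the Slater condition.

**Counterexample 2.3.** (i) We adapt the classical circular cone example of a nonclosed efficient set (Ref. 12). Let

$$
C=\{x\in[-1,1]^3:x_1\ge0,\ x_3\ge0,\ x_1x_3\ge x_2^2\},
$$

and let $f(x)=(x_1,\ x_3-x_2)$ and $g_1(x)=x_3+x_2$. For $0<t<1/2$, both $x^0=0$ and $u(t)=(1,t,t^2)$ minimize

$$
t^2f_1+(1/2+t)f_2+(1/2-t)g_1
$$

on $C$. Since $g_1(x^0)=0<g_1(u(t))$, the point $x^0$ is properly efficient and $u(t)$ gives a dual feasible point. As $f(u(t))\to(1,0)$, the parameter $\omega=0$ is bad.

(ii) Let $m=0$, $C=\{x\in R^2:0\le x_2\le x_1\le1\}$, and

$$
f(x)=(x_1,\,-x_2,\,\varphi(x)),\qquad \varphi(x)=x_2^2-x_1x_2^2+|x|^4 .
$$

The Hessian of $\varphi$ dominates $\begin{pmatrix}4|x|^2&-2x_2\\-2x_2&1\end{pmatrix}$, so $\varphi$ is convex, with minimum at $0$. Thus $x^0=0$ minimizes $f_1+f_2+f_3$ on $C$. At $u(t)=(t^3,t^4)$, the weights $\tau=(-\partial_1\varphi,\partial_2\varphi,1)$ are positive for small $t>0$, and $\nabla(\tau\cdot f)=0$. Since $f(u(t))/t^3\to(1,0,0)$, the parameter $\omega=0$ is bad.

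## 3. Sufficient Conditions for Generic Strong Duality

Let $\Omega$ be the set of parameters for which $g^\omega(\hat x)<0$ at some $\hat x\in C$. If a bad parameter is not in $\Omega$, then $b$ lies on the boundary of the closed convex set $g(C)+R^m_+$. Such parameters form a nowhere dense null set, so it suffices to work in $\Omega$.

From now on, weights are normalized by $\sum_i\tau_i=1$. We call $(\tau,\lambda)\ge0$ a *multiplier* at $x^0\in S_b$ if $x^0$ minimizes $\tau\cdot f^\omega+\lambda\cdot g^\omega$ on $C$ and $\lambda\cdot g^\omega(x^0)=0$.

By Theorem 1.1 and Lemma 2.1, $\omega\in\Omega$ is bad exactly when some $x^0\in S_b$ has a multiplier $(\tau^0,\lambda^0)$ with $\tau^0>0$, and some sequence of dual feasible points satisfies (2). Along such a sequence, put

$$
h=u-x^0,\qquad \Delta=g(u)-g(x^0),\qquad \gamma=-\tau\cdot z-\lambda\cdot\Delta .
$$

The vectors $h$ are nonzero and bounded, and $|z|+|\Delta|=O(|h|)$ because $f$ and $g$ are Lipschitz on $C$.

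**Lemma 3.1.** Along such a sequence, $\lambda$ is bounded, $\gamma\ge0$, $\lambda_k\Delta_k\ge0$ for all $k$, and

$$
\gamma+\sum_i\tau_i|z_i|+\sum_k\lambda_k\Delta_k=2\,\tau\cdot z^-=o(|z|)=o(|h|). \tag{10}
$$

If $(\tau,\lambda,z/|z|)\to(\bar\tau,\bar\lambda,d)$, then $d\ge0$, $\bar\tau\cdot d=0$, and $(\bar\tau,\bar\lambda)$ is a multiplier at $x^0$.

**Proof.** Let $L=\tau\cdot f^\omega+\lambda\cdot g^\omega$. The inequalities $L(\hat x)\ge L(u)\ge\tau\cdot f^\omega(u)$ bound $\lambda$. Also,

$$
\gamma=L(x^0)-\min_C L\ge0,\qquad \lambda_k\Delta_k\ge-\lambda_kg_k^\omega(x^0)\ge0 .
$$

The identity in (10) follows from the definition of $\gamma$, and the estimates follow from (2). Dividing (10) by $|z|$ gives $\bar\tau\cdot d=0$. Since $\gamma\to0$ and $\lambda_k\Delta_k\to0$, the last display shows that $(\bar\tau,\bar\lambda)$ is a multiplier. □

**Theorem 3.1.** Let $C$ be compact and convex, let the $f_i$ and $g_k$ be convex, and let $p=2$. Then (SD) holds for almost every $\omega$.

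**Proof.** Let $a_1,a_2$ be the rows of $A$. In Lemma 3.1, $\bar\tau$ must be $(1,0)$ or $(0,1)$. By symmetry, it is enough to show that the set $B$ of bad parameters in $\Omega$ admitting a sequence with $\bar\tau=(0,1)$ is null. This set, and the others to which Fubini's theorem is applied below, are projections of Borel sets and hence Lebesgue measurable.

Let $\psi$ equal $f_2$ on $S_b$ and $+\infty$ elsewhere. Let $D_b$ be the set of points at which $\partial(f_1+\psi)$ has nonempty interior. These interiors are pairwise disjoint, so $D_b$ is countable. For almost every $b$, almost every $a_2$ has the following two properties.

(a) For each $K'\subset\{1,\dots,m\}$, the function $f_2^\omega$ has at most one minimizer on $\{x\in C:g_k(x)\le b_k,\ k\in K'\}$, and this minimizer satisfies $g_k\ne b_k$ for all $k\notin K'$.

(b) For each $x\in D_b$, the vector $-a_2$ is not a boundary point of $\partial\psi(x)$.

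Indeed, the minimizer in (a) is unique wherever the optimal value, a concave function of $a_2$, is differentiable. It does not depend on $b_k$ for $k\notin K'$, so Fubini's theorem gives the rest of (a). Property (b) excludes countably many boundaries of convex sets.

Fix such a pair $(a_2,b)$, and suppose that $\omega\in B$. By Lemma 3.1, $x^0$ minimizes $f_2^\omega$ on $S_b$. Thus $-a_2\in\partial\psi(x^0)$, and $x^0$ does not depend on $a_1$, by (a).

Suppose that $x^0\in D_b$. By (b), there is $c>0$ such that $x^0$ minimizes each of the $2n$ functions $f_2^\omega(x)\pm cx_j$ on $S_b$. Applying Theorem 1.1(ii) to them, we obtain a constant $M$ with

$$
c\max_j|h_j|\le|z_2|+M\sum_{k:\,g_k(x^0)=b_k}|\Delta_k| .
$$

The point $x^0$ also solves the problem in (a) with $K'=\{k:\bar\lambda_k>0\}$. Hence $\bar\lambda_k>0$ for every index in the last sum. By (10), the right-hand side is $o(|h|)$, which is impossible.

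Therefore $x^0\notin D_b$. The linear space $V$ parallel to the affine hull of $\partial f_1(x^0)+\partial\psi(x^0)$ is then a proper subspace, and it contains $a_2+\partial\psi(x^0)$. Since $x^0$ is properly efficient, for some $r>0$ we have

$$
-a_1\in\partial f_1(x^0)+r\,\big(a_2+\partial\psi(x^0)\big)\subset\partial f_1(x^0)+V .
$$

The last set is a translate of $V$ that does not depend on $a_1$. By Fubini's theorem, $B$ is null. □

For definable data, we use definable choice, the monotonicity theorem, and $C^r$ cell decomposition (Ref. 5). In particular:

- a bounded definable function of $t>0$ has a limit as $t\downarrow0$;
- a definable map on an open set is $C^2$ on a dense open subset;
- a definable set without interior is nowhere dense and null.

The following lemma is also known in o-minimal geometry; we include its short proof.

**Lemma 3.2.** Let $U$ be an open ball, and let $\xi:U\times(0,\varepsilon)\to R$ be definable, with a finite limit $\bar\xi(\omega)$ as $t\downarrow0$ for each $\omega$. For $\omega$ outside a meager set, $\bar\xi$ and $\xi(\cdot,t)$, for small $t$, are differentiable at $\omega$, and $\nabla_\omega\xi(\omega,t)\to\nabla\bar\xi(\omega)$.

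**Proof.** Subtracting $\bar\xi$, we may assume that $\bar\xi=0$. By cell decomposition, $\xi$ is $C^1$ on a set $\{\omega\in U',\ 0<t<\varepsilon'(\omega)\}$, where $U'$ is open and dense and $\varepsilon'$ is positive and continuous. Each partial derivative $\partial\xi/\partial\omega_j$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.

Suppose that this limit is nonzero on a nonmeager set. Then, for some integer $k$ and one choice of sign, the definable set of $\omega\in U'$ with

$$
\varepsilon'(\omega)>1/k,\qquad \pm\,\partial\xi/\partial\omega_j\ge1/k\ \text{ for all }t<1/k
$$

contains a ball. Integrating along a segment in this ball parallel to the $j$th axis contradicts $\xi\to0$. □

**Theorem 3.2.** Let $C$ be compact and convex, let the $f_i$ and $g_k$ be convex, and let these data be definable. Assume that one of the following conditions holds:

(i) $p\le3$;

(ii) $C=\{x:c_l(x)\le0,\ l=1,\dots,q\}$, where the $c_l$ are convex and all negative at some common point, and all $f_i,g_k,c_l$ have locally Lipschitz gradients.

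Then (SD) holds for all $\omega$ in a dense open set whose complement has measure zero.

**Proof.** The set of bad parameters is definable, so we must show that it has no interior. Theorem 3.1 covers $p=2$. Assume that an open ball $U\subset\Omega$ consists of bad parameters. We shall prove that $\gamma\ge c|h|^2$ along a suitable family, with $c>0$, and then derive $\gamma=o(|h|^2)$ from either (i) or (ii).

*Step 1. Choice of the family.* By definable choice, there are definable maps $(x^0,\tau^0,\lambda^0)(\omega)$ and $(u,\tau,\lambda)(\omega,t)$, for $\omega\in U$ and $0<t<1$, with the following properties. The pair $(\tau^0,\lambda^0)$ is a multiplier at $x^0$, with $\tau^0>0$. The point $(u,\tau,\lambda)$ is dual feasible, and $|z^-|<t|z|$. Lemma 3.1 applies as $t\downarrow0$, and the limits $\bar\tau,\bar\lambda,d$ exist for each $\omega$.

After shrinking $U$, the limit of $|h|$ is either positive throughout $U$ or zero throughout $U$. In the first case, put $\rho(t)=1$. In the second case, $|h(\omega,\cdot)|$ is continuous and strictly increasing near $0$. We then reparametrize definably and shrink $U$ so that $|h(\omega,t)|=t$ on $U\times(0,\varepsilon)$, and put $\rho(t)=t$.

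In both cases, $|h|/\rho$ has a finite positive limit. The limits $\bar z=\lim z/\rho$ and $\bar\Delta=\lim\Delta/\rho$ are finite, and (10) gives

$$
\bar\tau_i\bar z_i=0,\qquad\bar\lambda_k\bar\Delta_k=0\qquad\text{on }U .
$$

Shrink $U$ again so that $x^0$, $f\circ x^0$, $g\circ x^0$, $\bar\tau$, $\bar\lambda$, $\bar z$, $\bar\Delta$ are $C^2$ with bounded second derivatives, and the set of constraints $g_k\le b_k$ active at $x^0(\omega)$ is constant. If $\bar\tau_i(\omega)>0$, then $\bar z_i$ vanishes near $\omega$. Hence $\bar\tau_i\nabla\bar z_i=0$, and likewise $\bar\lambda_k\nabla\bar\Delta_k=0$.

Fix $\omega=(A,b)\in U$ at which Lemma 3.2 applies to all components of $h/\rho$, $z/\rho$, and $\Delta/\rho$. Quantities without arguments are now evaluated at $\omega$ or $(\omega,t)$. With gradients taken in the parameter, we obtain

$$
\sum_i\tau_i\nabla z_i+\sum_k\lambda_k\nabla\Delta_k=o(|h|).
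$$

*Step 2. A lower bound for $\gamma$.* Let $L_t=\tau\cdot f^\omega+\lambda\cdot g^\omega$. For $\omega'=(A',b')\in U$, put

$$
\Psi_t(\omega')=L_t(x^0(\omega')).
$$

We have

$$
L_t(u(\omega',t))=\Psi_t(\omega')+\tau\cdot z(\omega',t)+\lambda\cdot\Delta(\omega',t)-\tau\cdot(A'-A)h(\omega',t).
$$

The left-hand side is smallest at $\omega'=\omega$, because $u(\omega,t)$ minimizes $L_t$ on $C$. Its gradient therefore vanishes there, and Step 1 gives

$$
\nabla_A\Psi_t(\omega)=\tau h^T+o(|h|),\qquad \nabla_b\Psi_t(\omega)=o(|h|). \tag{11}
$$

On the other hand, $\Psi_t\ge\min_CL_t=\Psi_t(\omega)-\gamma$ on $U$. The second derivatives of $\Psi_t$ are bounded uniformly for small $t$. Taylor's formula yields a constant $M$ with

$$
r\,|\nabla\Psi_t(\omega)|\le\gamma+Mr^2
$$

for all $r$ in a fixed interval $(0,r_0)$. Since $\gamma\to0$, it follows that $|\nabla\Psi_t(\omega)|=O(\sqrt\gamma)$. As $|\tau|\ge p^{-1/2}$, (11) shows that, for some $c>0$ and all small $t$,

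$$
\gamma\ge c|h|^2. \tag{12}
$$

In particular, $h\to0$.

*Step 3. The case $p=3$.* A constraint inactive at $x^0$ is strictly satisfied at $u$ for small $t$, so its coefficient $\lambda_k$ is zero. For an active constraint, $g_k(x^0(\omega'))=b'_k$ on $U$. Writing $Y(\omega')=f^\omega(x^0(\omega'))$, we get

$$
\Psi_t(\omega')=\tau\cdot Y(\omega')+\lambda\cdot(b'-b).
$$

If $(\tau,\lambda)$ is replaced by a multiplier at $x^0(\omega)$, this expression is smallest at $\omega'=\omega$ and has zero gradient there. This applies to both $(\bar\tau,\bar\lambda)$ and $(\tau^0,\lambda^0)$.

Complete $\bar\tau$ to a basis $\bar\tau,e$ of the plane $d^\perp$. Since $\tau^0\cdot d>0$, we may write

$$
\tau=\alpha\bar\tau+\beta\tau^0+se .
$$

Here $\alpha\to1$, and $\beta>0$ because $\tau\cdot d>0$. The two vanishing gradients give

$$
\nabla_A\Psi_t=s\,\nabla_A(e\cdot Y),\qquad
\nabla_b\Psi_t=s\,\nabla_b(e\cdot Y)+\lambda-\alpha\bar\lambda-\beta\lambda^0 .
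$$

By (11), the fixed matrix $\nabla_A(e\cdot Y)$ is nonzero, and

$$
s=O(|h|),\qquad\lambda-\alpha\bar\lambda-\beta\lambda^0=O(|h|). \tag{13}
$$

Since $(\bar\tau,\bar\lambda)$ is a multiplier, $-\bar\tau\cdot z\le\bar\lambda\cdot\Delta$. Also, $\tau^0\cdot z>0$ for small $t$. Hence

$$
\gamma\le\sum_k(\alpha\bar\lambda_k-\lambda_k)\Delta_k-s\,e\cdot z .
$$

The last term is $o(|h|^2)$, by (13) and $e\cdot d=0$. If $\bar\lambda_k=0$, the $k$th summand is $-\lambda_k\Delta_k\le0$. If $\bar\lambda_k>0$, then $0\le\Delta_k=o(|h|)$ by Lemma 3.1, while $\alpha\bar\lambda_k-\lambda_k\le O(|h|)$ by (13) and $\beta\lambda_k^0\ge0$. Thus $\gamma=o(|h|^2)$, contrary to (12).

*Step 4. The case (ii).* In this step, gradients are taken in $x$. There are Kuhn–Tucker coefficients $\mu_l\ge0$, with $\mu_lc_l(u)=0$, such that $u$ minimizes

$$
\tilde L=L_t+\sum_l\mu_lc_l
$$

on $R^n$. Evaluating $\tilde L$ at a point where all $c_l$ are negative shows that $\mu$ is bounded. Since $\nabla\tilde L(u)=0$, we get

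$$
v:=\nabla\tilde L(x^0)=O(|h|).
$$

Take a sequence $t\downarrow0$ along which $h/|h|\to w$ and the supports of $\lambda$ and $\mu$ are constant. By (2), $\nabla f_i^\omega(x^0)\cdot w\ge0$ for all $i$. If $\lambda_k>0$, then $\Delta_k\ge0$, so $\nabla g_k(x^0)\cdot w\ge0$. If $\mu_l>0$, then $c_l(u)=0$ along the sequence, so $c_l(x^0)=0$ and $\nabla c_l(x^0)\cdot w=0$. Consequently $v\cdot w\ge0$, and convexity gives

$$
\gamma=\tilde L(x^0)-\tilde L(u)\le-v\cdot h\le|h|\ v\cdot\big(w-h/|h|\big)=o(|h|^2).
$$

This again contradicts (12). □

**Remark 3.1.** The sufficient condition of Ref. 4 asks that the cone generated by $Q-f^\omega(x^0)-R^p_+$ be closed, where $Q$ is the set of dual values. This condition is not generic. Take $m=0$, $C=[-1,2]$, and $f(x)=(x^2,(x-1)^2)$. For small $\omega$, the two objectives have minimizers $\xi_1<\xi_2$ inside $C$. Both the properly efficient points and the dual feasible $u$ fill the interval $(\xi_1,\xi_2)$. For $u<x^0$, the ratio

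$$
z_2/|z_1|=(2\xi_2-u-x^0)/(u+x^0-2\xi_1)
$$

increases strictly as $u\downarrow\xi_1$. Hence $f^\omega(\xi_1)-f^\omega(x^0)$ belongs to the closure of the cone but not to the cone. The condition thus fails at every properly efficient point, for all small $\omega$.

**Remark 3.2.** Compactness cannot be omitted from Theorems 3.1–3.2. In Counterexample 2.1 of Ref. 4, $f(x)=(x,x^2)$ and $C=(-\infty,-1]$. For every small $\omega$, all points of $C$ remain properly efficient, and (2) holds as $u\to-\infty$.

The componentwise sign constraints in $(\mathrm{VD}_\omega)$ are also needed. Replace them by the Mond–Weir constraint $\lambda\cdot g^\omega(u)\ge0$, and consider the following variant of Counterexample 2.3 of Ref. 4:

$$
C=[-1,1]^2,\qquad f(x)=(2x_1+x_2,\ x_1+2x_2),\qquad g(x)=-x .
$$

For small $\omega$, let $F$ be the matrix of $f^\omega$. Then $x^0=-b$ is properly efficient. For small $t>0$, the points given by $u=x^0+F^{-1}(t,-t^2)$, $\tau=(t,1)/(1+t)$, and $\lambda=F^T\tau$ are feasible for the modified dual and satisfy (2).

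**Remark 3.3.** Counterexample 2.2 shows that definability is needed in Theorem 3.2(i), and Counterexample 2.1 shows that the bound $p\le3$ is sharp. We have not determined whether definability is needed under condition (ii).
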